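# The cost of changing the reading of *ceteris paribus*

Claude

*Autonomous unpublished manuscript*

## Abstract

Girard and Triplett give three readings of a counterfactual with a finite *ceteris paribus* clause: strict agreement, naïve counting and maximal supersets. All three have the expressive power of Lewis's counterfactual. We ask how large a formula must be to say under one reading what another says with a single conditional. We determine the exponential growth rate of every such translation, over the class of all their models and with repeated subformulas counted once. For a clause of $n$ formulas, and up to subexponential factors, eliminating the clause costs $2^n$. So does expressing maximal supersets under either other reading. Expressing naïve counting under either other reading costs exactly $(7/4)^n$. On models whose similarity orders break no ties, the cost of expressing naïve counting by strict agreement falls to exactly $(5/4)^n$. The lower bounds use no complexity assumption, and they allow nested conditionals and arbitrarily large finite clauses.

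## 1 Introduction

The aim of this paper is to measure the distance between three ways of keeping other things equal. Girard and Triplett [9], adapting the preference logic of van Benthem, Girard and Roy [2], attach to a counterfactual a finite set $\Gamma$ of formulas whose truth values are to be preserved. The strict reading, $\mathsf{CP}$, discards the worlds that alter any of them. Naïve counting, $\mathsf{NC}$, favours worlds that preserve as many as possible. The maximal superset reading, $\mathsf{MS}$, favours worlds that preserve a maximal subset. Each reading reduces to the logic of Lewis [12] by a translation exponential in the size of $\Gamma$.

Expressive power therefore cannot separate the readings. But suppose that one speaker counts disagreements and another compares them by inclusion. Can the second report what the first has said without a long list of cases? She may choose new clauses, use many of them, and nest her conditionals. We show that with a clause of $n$ formulas she needs $(7/4)^n$ conditionals, up to polynomial factors, and that this many suffice. In the other direction the number is $2^n$. We settle the remaining translations too.

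Exponential reductions to Lewis's logic also appear in the journal version of Girard and Triplett's paper [10], and in the significance-based account of Delkos and Girlando [6]. The closest lower bound we know is due to Grossi, Lorini and Schwarzentruber [11]. They show that S5 with strict atomic clauses is NEXPTIME-complete, which excludes a polynomial-time translation into S5. So the expense of eliminating a strict clause is to be expected. Their logic, however, has neither similarity orders nor relaxed clauses. Exponential lower bounds on formula length are known for contingency and public announcement logics [7]. Cadoli, Donini, Liberatore and Schaerf [4] study the size of knowledge bases revised by cardinality or by inclusion, with lower bounds that rest on complexity assumptions. We know of no earlier lower bound for translating one of the three readings into another.

## 2 Counterfactuals

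We use the models of [9]. A *conditional model* is a triple $\mathfrak M=(W,\preceq,V)$, where $V$ is a valuation on the non-empty set $W$, and for each $w\in W$:

1. $\preceq_w$ is a total preorder on a set $W_w\subseteq W$ of *entertainable* worlds;
2. $w\in W_w$, and $w\prec_w v$ for every other $v\in W_w$;
3. every non-empty subset of $W_w$ has a $\preceq_w$-minimal member.

We write Lewis's counterfactual as $[\varphi]\psi$. It holds at $w$ when the $\preceq_w$-minimal $\varphi$-worlds satisfy $\psi$. Put $\Diamond\varphi:=\neg[\varphi]\bot$.

Call a model *indifferent* if $u\preceq_w v$ for all $w$ and all $u,v\in W_w\setminus\{w\}$. In such a model only a clause can discriminate between alternatives to $w$.

## 3 Ceteris paribus semantics

**Definition 1 (Languages).** Formulas are given by
$$\varphi::=p\mid\bot\mid\neg\varphi\mid\varphi\vee\varphi\mid[\varphi,\Gamma]_{\mathbf X}\varphi,$$
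where $\Gamma$ is a finite set of formulas already constructed and $\mathbf X\in\{\mathsf{CP},\mathsf{NC},\mathsf{MS}\}$. An *$\mathbf X$-formula* uses only the reading $\mathbf X$. A *Lewis formula* uses only empty clauses.

Let $A_\Gamma(u,w)$ be the set of members of $\Gamma$ with the same truth value at $u$ and $w$. Write $u\equiv_\Gamma w$ when this set is $\Gamma$.

**Definition 2 (Semantics [9]).** The formula $[\varphi,\Gamma]_{\mathbf X}\psi$ holds at $w$ when $\psi$ holds at all minimal $\varphi$-worlds of the following order.

- $\mathsf{CP}$: the restriction of $\preceq_w$ to $\{u\in W_w:u\equiv_\Gamma w\}$.
- $\mathsf{NC}$: the order on $W_w$ with $u\le v$ iff $|A_\Gamma(u,w)|>|A_\Gamma(v,w)|$, or these numbers are equal and $u\preceq_w v$.
- $\mathsf{MS}$: the order on $W_w$ with $u\le v$ iff $A_\Gamma(u,w)\supsetneq A_\Gamma(v,w)$, or these sets are equal and $u\preceq_w v$.

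With an empty clause each reading gives $[\varphi]\psi$. The next fact is immediate, since $\Gamma$ is finite and since $A_\Gamma(u,w)=A_\Gamma(v,w)$ iff $u\equiv_\Gamma v$.

**Fact 1.**

1. Each order has a minimal $\varphi$-world if its domain contains a $\varphi$-world.
2. The $\mathsf{CP}$ and $\mathsf{NC}$ orders are total on their domains.
3. Under $\mathsf{CP}$ and $\mathsf{MS}$, the minimal $\varphi$-worlds are found by selecting certain $\equiv_\Gamma$-classes of $W_w$, without consulting $\preceq_w$, and taking the $\preceq_w$-minimal $\varphi$-worlds of each.

We study the generic conditional with a clause of $n$ formulas,
$$\theta^{\mathbf X}_n:=[q,\{p_1,\dots,p_n\}]_{\mathbf X}\,r.$$
The *string* of a world is the element of $\{0,1\}^n$ listing its values for $p_1,\dots,p_n$. We write $d$ for Hamming distance. The distance between two worlds is that between their strings.

## 4 The Nixon counterfactual

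The example that motivates [9] also shows where the cost of counting comes from. Let $q$ say that Nixon pushes the button and $r$ that a holocaust follows. Let $p_1$ say that a miracle occurs and $p_2$ that the missile is launched. The actual string is $00$. Some $q$-worlds have string $01$ and satisfy $r$. The others have string $10$ and falsify $r$.

With the clause $\{p_1,p_2\}$, the strict reading discards both kinds of world, and $\mathsf{MS}$ declares them incomparable. Only $\mathsf{NC}$ finds a tie and asks the similarity order to break it.

By Fact 1.3, the other readings can ask that question only through a new clause on which the two kinds of world agree. The new conditional must also keep them apart from worlds with a worse count, since these might be more similar and so hide the answer.

Here $00$ is a midpoint of $01$ and $10$. Our main lower bound measures how many midpoint configurations in $\{0,1\}^n$ one conditional can handle.

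## 5 Translating ceteris paribus clauses

**Definition 3 (Size and rate).** The subformulas of a conditional include those of the members of its clause. The *conditionals* of $\chi$ are its distinct conditional subformulas. The *size* of $\chi$ is the number of its distinct subformulas, plus the cardinality of the clause of each of its conditionals.

The translation from $\mathbf X$ into a language has *rate* $\rho$ if, among the formulas of that language equivalent to $\theta_n^{\mathbf X}$:

1. each has at least $\rho^n/n^{O(1)}$ conditionals;
2. some formula has at most $\rho^n n^{O(1)}$ conditionals;
3. some formula has size at most $\rho^n2^{o(n)}$.

Equivalence is over all conditional models unless stated otherwise.

Thus the lower bounds charge nothing for Boolean structure, while the upper bound on size charges for all of it.

### 5.1 Eliminating the clause

**Fact 2.** Each $\theta_n^{\mathbf X}$ has a Lewis equivalent of size $2^nn^{O(1)}$.

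*Proof.* Let $\delta_{a,t}$ be a Boolean formula of polynomial size saying that the current string is at distance $t$ from $a$. Put $\delta_a=\delta_{a,0}$. For $\mathsf{CP}$ take $\bigwedge_a(\delta_a\to[q\wedge\delta_a]r)$. For $\mathsf{NC}$ take
$$\bigwedge_{a,t}\Big(\big(\delta_a\wedge\bigwedge_{t'<t}\neg\Diamond(q\wedge\delta_{a,t'})\big)\to[q\wedge\delta_{a,t}]r\Big).$$

For $\mathsf{MS}$ we use Yates's recursion over subsets. Let $x^i$ be $x$ with bit $i$ flipped, and let $\ell_{i,x}$ be the literal saying that the current string differs from $x$ at $i$. Define
$$\alpha_{0,x}=\Diamond(q\wedge\delta_x),\qquad \alpha_{i,x}=\alpha_{i-1,x}\vee(\ell_{i,x}\wedge\alpha_{i-1,x^i}).$$
By induction, $\alpha_{i,x}$ says that the string of some entertainable $q$-world results from $x$ by resetting some, possibly none, of its first $i$ bits to their current values. Hence $\beta_x=\bigvee_i(\ell_{i,x}\wedge\alpha_{n,x^i})$ says that some such world has an agreement set properly containing that of $x$. Take $\bigwedge_x(\beta_x\vee[q\wedge\delta_x]r)$. $\square$

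### 5.2 Relaxing the clause

**Fact 3.** For $\mathbf X\in\{\mathsf{NC},\mathsf{MS}\}$, the formula $[\varphi,\Gamma]_{\mathsf{CP}}\psi$ is equivalent to
$$\Big(\bigwedge_{\gamma\in\Gamma}\big((\gamma\to[\varphi,\Gamma]_{\mathbf X}\gamma)\wedge(\neg\gamma\to[\varphi,\Gamma]_{\mathbf X}\neg\gamma)\big)\Big)\to[\varphi,\Gamma]_{\mathbf X}\psi .$$

*Proof.* Suppose some entertainable $\varphi$-world agrees with $w$ on $\Gamma$, or no $\varphi$-world is entertainable. Then both readings select the same worlds, and the displayed antecedent holds. Otherwise the strict conditional is vacuously true, and any $\mathbf X$-minimal $\varphi$-world refutes that antecedent. $\square$

### 5.3 Counting without similarity

The next fact shows that the tie-breaking of Section 4 is essential to any exponential bound on the number of $\mathsf{MS}$ conditionals.

**Fact 4.** Over indifferent models, $\theta_n^{\mathsf{NC}}$ has an $\mathsf{MS}$ equivalent with at most $2n+4$ conditionals, whose clauses have at most $2^n$ members.

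*Proof.* At a $q$-world, $\theta_n^{\mathsf{NC}}$ amounts to $r$. So let $q$ be false at $w$. If $\Diamond(q\wedge r)$ or $\Diamond(q\wedge\neg r)$ fails, these two formulas decide $\theta_n^{\mathsf{NC}}$. Suppose both hold. For $0\le t\le n$, let $\Gamma_t$ consist of the formulas
$$(q\wedge r\wedge\delta_x)\vee\Big(\neg q\wedge\bigvee_{t'\le t}\delta_{x,t'}\Big),\qquad x\in\{0,1\}^n.$$
The $q\wedge\neg r$-worlds falsify all of these. A $q\wedge r$-world has a larger agreement set than they do if it is within distance $t$ of $w$, and a smaller one otherwise. So $[q,\Gamma_t]_{\mathsf{MS}}r$ says that some entertainable $q\wedge r$-world is within distance $t$.

Do the same with $r$ and $\neg r$ exchanged. These conditionals determine the least distance of each kind of world. In an indifferent model, $\theta_n^{\mathsf{NC}}$ holds iff the distance for $r$ is strictly smaller. $\square$

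## 6 Theorems

The following results are proved in the appendix.

**Theorem 1.** Over all conditional models, the rates of translation are as follows.

| From | into Lewis | into $\mathsf{CP}$ | into $\mathsf{NC}$ | into $\mathsf{MS}$ |
|---|:-:|:-:|:-:|:-:|
| $\mathsf{CP}$ | $2$ | $1$ | $1$ | $1$ |
| $\mathsf{NC}$ | $2$ | $7/4$ | $1$ | $7/4$ |
| $\mathsf{MS}$ | $2$ | $2$ | $2$ | $1$ |

The entries $1$ are attained with size $O(n^2)$. Mixing two readings does not lower the rate for the third. An equivalent of $\theta_n^{\mathsf{NC}}$ using only $\mathsf{CP}$ and $\mathsf{MS}$ has $\Omega((7/4)^n/\sqrt n)$ conditionals. An equivalent of $\theta_n^{\mathsf{MS}}$ using only $\mathsf{CP}$ and $\mathsf{NC}$ has at least $\binom n{\lfloor n/2\rfloor}$.

**Theorem 2.** Over indifferent models, the translation from $\mathsf{NC}$ into $\mathsf{CP}$ has rate $5/4$.

**Corollary 1.** Let $\rho$ be an entry of the table. Every formula of the source language, of size $N$ and with clauses of at most $n$ members, has an equivalent of size at most $N\rho^n2^{o(n)}$ in the target language. No smaller base has this property.

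## 7 Concluding remarks

The three readings express the same propositions at very different costs. Either relaxed reading absorbs the strict one cheaply, and neither absorbs the other. For translating counting into strict agreement, the cost of a similarity order can be read off exactly: it raises the rate from $5/4$ to $7/4$.

Three questions remain open.

*Written length.* Our lower bounds apply all the more when repeated subformulas are counted repeatedly. Our upper bound for $7/4$ uses sharing, and we do not know whether that rate can be attained without it.

*Universal models.* The lower bounds use worlds that entertain only themselves. For target formulas without nested conditionals this is immaterial, so those bounds persist when $W_w=W$ for all $w$. We have not determined whether nesting helps over that class.

*Long clauses.* Fact 4 buys few conditionals with exponentially long clauses. We do not know the least size of an $\mathsf{MS}$ equivalent of $\theta_n^{\mathsf{NC}}$ over indifferent models.

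## A Appendix

### A.1 Stars

For each $x\in\{0,1\}^n$ take two worlds $x^+$ and $x^-$, called *leaves*. Both have string $x$ and satisfy $q$. Only $x^+$ satisfies $r$. Each leaf entertains only itself.

A *star* consists of some leaves and a *root*, which falsifies $q$ and $r$ and entertains every world. All other variables are false everywhere. The truth value of a formula at a leaf does not depend on the star containing it.

Suppose two stars have the same root string but disagree on $\chi$ at the root. A smallest subformula on which they disagree must be a conditional. Its antecedent, consequent and clause members have the same values at the two roots. Call it a *first difference*.

**Lemma 1.** An equivalent $\chi$ of $\theta_n^{\mathsf{MS}}$ using only $\mathsf{CP}$ and $\mathsf{NC}$ has at least $\binom n{\lfloor n/2\rfloor}$ conditionals.

*Proof.* Take the star with root string $0\cdots0$ and leaves $x^\pm$ for all $x$ with $\lfloor n/2\rfloor$ ones. Put all positive leaves strictly before all negative ones. Distinct leaf strings give incomparable agreement sets. So $\theta_n^{\mathsf{MS}}$ holds at the root, and it fails once any one positive leaf is deleted.

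For each conditional of $\chi$ whose set of minimal antecedent worlds at the root is non-empty, mark one such world. Choose one that falsifies the consequent if possible. If $\chi$ has too few conditionals, some positive leaf is unmarked. Delete it.

By induction, every subformula keeps its value at the root. Indeed, by Fact 1.2 and the survival of the marked world, the new minimal worlds of a conditional are exactly the surviving old ones. If there was a counterexample among them, the marked world is one. So $\chi$ remains true, a contradiction. $\square$

The *cells* of $[\varphi,\Gamma]_{\mathbf X}\psi$ are the $\equiv_\Gamma$-classes of those of the $2^{n+1}$ leaves that satisfy $\varphi$. For a cell $C$ put $C^\pm=\{x:x^\pm\in C\}$.

Let $d(a,x)=d(a,y)=t$. We say that $C$ *serves* $(x,a,y)$ if $x\in C^+$, $y\in C^-$, and every string of $C^+\cup C^-$ is within distance $t$ of $a$.

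**Lemma 2.** Let $\chi$ use only $\mathsf{CP}$ and $\mathsf{MS}$. If $\chi$ is equivalent to $\theta_n^{\mathsf{NC}}$, every triple with $d(a,x)=d(a,y)$ is served by a cell of a conditional of $\chi$. If $\chi$ is equivalent to $\theta_n^{\mathsf{CP}}$ or $\theta_n^{\mathsf{MS}}$, the same holds for the triples $(a,a,a)$.

*Proof.* Put $t=d(a,x)$. Take a root with string $a$, the leaves $x^+$ and $y^-$, and all leaves at distance greater than $t$ from $a$. Put the root first and these distant leaves next, tied. Put $x^+$ and $y^-$ last, in either strict order. This gives two stars. In each case of the lemma, the formula $\theta_n^{\mathbf X}$ holds at the root exactly when $x^+$ precedes $y^-$.

Take a first difference of $\chi$, with antecedent $\varphi$ and clause $\Gamma$. By Fact 1.3, the $\varphi$-worlds of some $\equiv_\Gamma$-class have different minima in the two stars. Every other world precedes both $x^+$ and $y^-$, so these $\varphi$-worlds must be exactly $x^+$ and $y^-$. The corresponding cell contains no distant leaf, and so serves the triple. $\square$

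A *midpoint triple* is a triple with $d(a,x)=d(a,y)=\frac12d(x,y)$. Give it the weight $(2/3)^{d(x,y)}$.

**Lemma 3.** The midpoint triples served by a cell $C$ have total weight at most $(4/3)^n\sqrt{|C^+||C^-|}$.

*Proof.* Assume there is such a triple. All of them have the same $t$, since $2t$ is the diameter of $C^+\cup C^-$. Let $A$ be the set of their middle strings and $T$ the set of their outer pairs. For every $a\in A$ and every $(x,y)\in T$,
$$2t=d(x,y)\le d(x,a)+d(a,y)\le2t.$$
Equality forces $a_i=x_i$ whenever $x_i=y_i$.

Let $R$ be the set of coordinates on which $A$ is not constant, so that $|A|\le2^{|R|}$. Every $(x,y)\in T$ has $x_i\ne y_i$ for $i\in R$. Outside $R$, rename the bit values so that $A$ is constantly $0$. Then $(x_i,y_i)\neq(1,1)$ there.

Consequently $(2/3)^{d(x,y)}=Q(x,y)$ on $T$, where
$$Q=\bigotimes_{i\in R}\begin{pmatrix}0&2/3\\2/3&0\end{pmatrix}\otimes\bigotimes_{i\notin R}\begin{pmatrix}1&2/3\\2/3&0\end{pmatrix}.$$
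The first matrix has spectral norm $2/3$. The second has eigenvalues $4/3$ and $-1/3$. Since $Q$ has non-negative entries, the total weight is at most
$$|A|\sum_{x\in C^+,\,y\in C^-}Q(x,y)\le2^{|R|}(2/3)^{|R|}(4/3)^{n-|R|}\sqrt{|C^+||C^-|}.\qquad\square$$

### A.2 Keys

A *$(t,t')$-key* on $b$ coordinates is a triple $(f,g,h)$ of maps $\{0,1\}^b\to\{0,1\}^b$ such that
$$f(x)=g(a)\Rightarrow d(a,x)\le t,\qquad h(y)=g(a)\Rightarrow d(a,y)\le t'.$$
It *covers* $(x,a,y)$ if $f(x)=g(a)=h(y)$. Keys on disjoint sets of coordinates can be concatenated, and their radii then add. We construct keys with Broder's device of taking the first member of a set in a random order [3].

**Lemma 4.** Let $0\le t,t'\le b$ and $e=|t-t'|$. Some family of at most $10(3b+1)^{e+8}(7/4)^b$ $(t,t')$-keys covers every triple with $d(a,x)=t$ and $d(a,y)=t'$. If $t=t'$ and only triples with $x=y$ need be covered, $7/4$ may be replaced by $5/4$.

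*Proof.* Given a triple, let $I_x$, $I_y$ and $I_{xy}$ be the sets of coordinates where only $x$, only $y$, and both differ from $a$, respectively.

*The even case.* Fix $s,c$ with $4s+2c\le b$. Consider the triples with $|I_x|=|I_y|=2s$ and $|I_{xy}|=2c$, so that $t=t'=2s+2c$.

Choose uniformly a set $R$ of $2s$ coordinates, and let $I$ be its complement. Independently, choose a uniformly random linear order on $\{0,1\}^b$. Subscripts will denote restriction to a set of coordinates. Let $f(x)$, $g(a)$ and $h(y)$ be the first members of the non-empty sets
$$\begin{aligned}
F(x)&=\{z:d_R(z,x)=0,\ d_I(z,x)=s+c\},\\
G(a)&=\{z:d_R(z,a)=s,\ d_I(z,a)=c\},\\
H(y)&=\{z:d_R(z,y)=2s,\ d_I(z,y)=s+c\}.
\end{aligned}$$
If $f(x)=g(a)$, then $d_R(a,x)=s$ and $d_I(a,x)\le s+2c$. The same holds for $y$ if $h(y)=g(a)$. So this is always a $(t,t)$-key.

Fix a triple of the given kind. With probability $\binom{2s}s^2/\binom b{2s}$, the set $R$ consists of half of $I_x$ and half of $I_y$. Suppose it does. Let $z$ equal $x$ on $R$. On $I$, let it equal $a$ with half of $I_{xy}$ flipped. Each of these $\binom{2c}c$ strings lies in $F(x)\cap G(a)\cap H(y)$. The triple is covered if the first member of the union of the three sets lies in their intersection.

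We use the inequality $\binom mj\le(1+\lambda)^m\lambda^{-j}$. With $\lambda=1/4$, and with $\binom{2s}s\le4^s$, it shows that each of the three sets has at most $(5/4)^{b-2s}4^{s+c}$ members. With $\lambda=2/5$ it gives $\binom b{2s}\le(7/5)^b(5/2)^{2s}$. Also $\binom{2j}j\ge4^j/(b+1)$ for $2j\le b$. The triple is therefore covered with probability at least
$$\frac{4^{2s+c}}{3(b+1)^3\,(7/5)^b(5/2)^{2s}\,(5/4)^{b-2s}4^{s+c}}=\frac{(4/7)^b}{3(b+1)^3}.$$

Take $\lceil9(b+1)^4(7/4)^b\rceil$ independent keys. A given triple is missed with probability at most $\exp(-3(b+1))<8^{-b}$, so some choice covers all triples of this kind. For fixed $t$, the union over $s$ has at most $10(b+1)^5(7/4)^b$ keys.

If $x=y$, then $s=0$ and $\binom b{2s}=1$. The factor $(7/5)^b$ is then unnecessary, which gives the base $5/4$.

*The general case.* Remove $e$ coordinates from the larger of $I_x$ and $I_y$. Removing at most three more brings the triple into the even case. Label each removed coordinate by the set it came from. At most $(3b+1)^{e+3}$ labelled sets arise.

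For each of them, define a key on the removed coordinates. Let $g$ be the identity, let $f$ flip the bits labelled $I_x$ or $I_{xy}$, and let $h$ flip those labelled $I_y$ or $I_{xy}$. Concatenate it with each key of the even case on the remaining coordinates. The results are $(t,t')$-keys and cover all the required triples. $\square$

### A.3 From keys to formulas

Call $w$ *$t$-clear* if it falsifies $q$ and entertains no $q$-world at distance less than $t$. A *$t$-test* is a $\mathsf{CP}$-formula that holds at a $t$-clear world $w$ exactly when, among the entertainable $q$-worlds at distance $t$, the $\preceq_w$-minimal ones all satisfy $r$.

**Lemma 5.** Work over all models, or over indifferent models. Let $\chi_t$ be a $t$-test for $0\le t\le n$, and obtain $\varepsilon_t$ from it by substituting $\bot$ for $r$. Then $\theta_n^{\mathsf{NC}}$ is equivalent to
$$(q\wedge r)\vee\Big(\neg q\wedge\bigwedge_{t\le n}\big((\textstyle\bigwedge_{t'<t}\varepsilon_{t'})\to\chi_t\big)\Big).$$

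*Proof.* At a $q$-world both formulas amount to $r$. Suppose $q$ is false. Both classes of models are closed under making $r$ false everywhere. So at a $t$-clear world, $\varepsilon_t$ says that no entertainable $q$-world has distance $t$.

If no $q$-world is entertainable, all the tests hold. Otherwise let $t$ be the least distance of one. The earlier conjuncts hold because their tests do. The later ones hold because $\varepsilon_t$ fails. Conjunct $t$ amounts to $\chi_t$, which states the truth condition of $\theta_n^{\mathsf{NC}}$. $\square$

Fix a world $w$ with string $a$. For sets of strings $K,L$, write $K\rhd L$ if every entertainable $q\wedge\neg r$-world with string in $L$ is strictly $\preceq_w$-preceded by a $q\wedge r$-world with string in $K$. We use three properties.

**(a)** The relation persists when $K$ grows or $L$ shrinks. It holds iff $K\rhd\{y\}$ for all $y\in L$.

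**(b)** If $K\rhd L$ and $K\ne\emptyset$, then $\{x\}\rhd L$ for some $x\in K$. Take the string of a $\preceq_w$-minimal $q\wedge r$-world with string in $K$, or any $x\in K$ if there is no such world.

**(c)** Consider the $q\wedge r$-worlds with string in $K$ together with the $q\wedge\neg r$-worlds with string in $L$. Then $K\rhd L$ iff their $\preceq_w$-minimal members all satisfy $r$.

By (c), a $t$-test must express $S\rhd S$ at $t$-clear worlds, where $S$ is the sphere of radius $t$ about $a$.

For a key $\kappa=(f,g,h)$ on all $n$ coordinates, let $\Gamma_\kappa$ consist of the formulas
$$(\neg q\wedge g_i)\vee(q\wedge r\wedge f_i)\vee(q\wedge\neg r\wedge h_i),\qquad1\le i\le n.$$
Here $f_i,g_i,h_i$ are Boolean formulas computing the $i$th output bits from $p_1,\dots,p_n$. If $q$ is false at $w$, then (c) gives
$$w\models[q,\Gamma_\kappa]_{\mathsf{CP}}\,r\quad\text{iff}\quad f^{-1}(g(a))\rhd h^{-1}(g(a)).\tag{1}$$

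**Lemma 6.** Divide the coordinates into $k\le n$ blocks of at most $b$ coordinates each. Let $t_j,t'_j$ be radii not exceeding the size of block $j$, with $\sum t_j=\sum t'_j=t$. Let $\mathcal K_j$ be a family of $(t_j,t'_j)$-keys on block $j$ covering all triples with these distances. Write $S_j,S'_j$ for the spheres of radii $t_j,t'_j$ about the part $a_j$ of the current string in block $j$.

Then some $\mathsf{CP}$-formula expresses $\prod S_j\rhd\prod S'_j$ at all $t$-clear worlds. It has at most $\prod|\mathcal K_j|$ conditionals, and size at most $n2^{O(b)}\prod|\mathcal K_j|$.

*Proof.* For $\kappa=(f,g,h)\in\mathcal K_j$ put
$$K_\kappa=\{x\in S_j:f(x)=g(a_j)\},\qquad L_\kappa=\{y\in S'_j:h(y)=g(a_j)\}.$$
The rectangles $K_\kappa\times L_\kappa$ cover $S_j\times S'_j$. By downward induction on $j$, we define formulas $\chi_{\kappa_1\dots\kappa_j}$ expressing
$$\prod_{i\le j}K_{\kappa_i}\times\prod_{i>j}S_i\ \rhd\ \prod_{i\le j}L_{\kappa_i}\times\prod_{i>j}S'_i.\tag{2}$$

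For $j=k$, use the conditional in (1) for the concatenated key. The sets in (1) lie in the products of the corresponding balls. Their members outside the products of the spheres have distance less than $t$ from $a$. No entertainable $q$-world has such a string, so (1) gives (2).

For the step, let $\sigma=\kappa_1\dots\kappa_{j-1}$ and set
$$\chi_\sigma=\bigwedge_y\Big(\ulcorner y\in S'_j\urcorner\to\bigvee_{\kappa\in\mathcal K_j}\big(\ulcorner y\in L_\kappa\urcorner\wedge\chi_{\sigma\kappa}\big)\Big).$$
Here $y$ ranges over the strings on block $j$. The conditions in corners depend only on $a_j$, and are written as Boolean formulas of size $2^{O(b)}$.

If $\chi_\sigma$ holds, then (2) for $\sigma$ follows from (a). Conversely, suppose (2) holds for $\sigma$. It still holds with $S_j$ replaced by $\{x\}$ for some $x\in S_j$. This follows from (b) and (a), or is trivial if another factor on the left is empty. For each $y\in S'_j$ choose $\kappa$ with $(x,y)\in K_\kappa\times L_\kappa$. By (a), $\chi_{\sigma\kappa}$ holds. Hence so does $\chi_\sigma$.

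The formula for the empty sequence is the one required. There are at most $k\prod|\mathcal K_j|$ non-empty sequences, and each contributes $2^{O(b)}$ to the size of its parent. Each conditional has size $n2^{O(b)}$, since each output bit of its key depends on one block. $\square$

### A.4 Closest pairs

Theorem 2 needs a bound on the number of closest pairs between two subsets of the cube. Step (3) below is the mixture argument from Chao and Yu's entropy proof of the Kruskal–Katona theorem in Lovász's form [5]. We apply it from both ends of a path.

**Lemma 7.** Let $2\le\ell\le n$. Let $A,B\subseteq\{0,1\}^n$ satisfy $d(a,x)\ge\ell$ on $A\times B$, with equality for $N$ pairs. Then
$$N\,\ell!\le n\sqrt{|A||B|}\ \prod_{j=0}^{\ell-2}\frac{\sqrt{n^2-j^2}}2.$$

*Proof.* Assume $N>0$. Choose uniformly one of the $N\ell!$ walks $Z_0,\dots,Z_\ell$ along edges of the cube from $A$ to $B$. All of them are shortest paths, and $Z_i$ has distance $i$ from $A$. Given $Z_i$, any initial segment can be joined to any final segment. So the sequence is a Markov chain.

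Write $\mathrm H$ for entropy with natural logarithms, and put
$$D_i=\exp\mathrm H(Z_{i+1}\mid Z_i),\qquad U_i=\exp\mathrm H(Z_{i-1}\mid Z_i).$$
The chain rule, applied in each direction, gives
$$N\ell!\le|A|\prod_{i=0}^{\ell-1}D_i,\qquad N\ell!\le|B|\prod_{i=1}^{\ell}U_i.$$
We have $D_0,U_\ell\le n$. For $0<i<\ell$, the possible predecessors and successors of a value of $Z_i$ are disjoint sets of its neighbours. Jensen's inequality therefore gives $U_i+D_i\le n$.

Next we show that
$$D_i\ge D_{i+1}+1\qquad(0\le i\le\ell-2).\tag{3}$$
Let $J$ and $J'$ be the coordinates flipped in the two steps after $Z_i$. They are distinct. Exchanging these steps permutes the walks, so $J$ and $J'$ have the same distribution given $Z_i$.

Use an independent coin to set $J''=J$ with probability $\pi=1/(1+D_{i+1})$, and $J''=J'$ otherwise. Then $J''$ has that same conditional distribution, and the pair $(J,J'')$ reveals the coin. Hence
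$$\begin{aligned}
2\log D_i&\ge\mathrm H(J,J''\mid Z_i)\\
&=-\pi\log\pi-(1-\pi)\log(1-\pi)+\log D_i+(1-\pi)\log D_{i+1}\\
&=\log D_i+\log(1+D_{i+1}).
\end{aligned}$$
This proves (3). Reversing the walk gives $U_{i+1}\ge U_i+1$.

So the numbers $U_i-D_i$, for $0<i<\ell$, are at least $2$ apart. List their absolute values in increasing order, indexed by $j=0,\dots,\ell-2$. The entry with index $j$ is at least $j$, and for the corresponding $i$,
$$4U_iD_i=(U_i+D_i)^2-(U_i-D_i)^2\le n^2-j^2.$$
Multiply the two bounds on $N\ell!$ and take square roots. $\square$

### A.5 Proofs of the theorems

The lower bounds for $7/4$ and $5/4$ finish by summing over the disjoint cells of one conditional. This is a familiar way to bound covers by equivalence relations, or by blocky matrices; for these notions see [1, 8]. Splitting coordinates into blocks to make a random construction small is also standard, as in [13].

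**Proof of Theorem 1.** Fact 3 gives the off-diagonal entries $1$. Fact 2 gives the upper bounds for all entries $2$, and Lemma 1 gives the lower bounds for translating $\mathsf{MS}$.

A Lewis conditional has at most one cell, and the only cell that can serve $(a,a,a)$ is $\{a^+,a^-\}$. By Lemma 2, a Lewis equivalent of any $\theta_n^{\mathbf X}$ has at least $2^n$ conditionals. It remains to treat $7/4$.

*Lower bound.* The midpoint triples have total weight
$$2^n\sum_t\frac{n!}{t!\,t!\,(n-2t)!}\Big(\frac23\Big)^{2t}=2^n\Big(\frac73\Big)^n\pi_n.$$
Here $\pi_n$ is the probability that $n$ independent steps sum to zero, when each is $-1,0,1$ with probabilities $2/7,3/7,2/7$. The local central limit theorem gives $\pi_n=\Theta(n^{-1/2})$.

The cells of one conditional are disjoint, so $\sum_C\sqrt{|C^+||C^-|}\le2^n$. By Lemma 3, together they serve weight at most $2^n(4/3)^n$. By Lemma 2, an equivalent of $\theta_n^{\mathsf{NC}}$ using only $\mathsf{CP}$ and $\mathsf{MS}$ has at least $(7/4)^n\pi_n$ conditionals.

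*Number of conditionals.* Lemmas 4 and 6, with a single block and $t=t'$, give $t$-tests with $O(n^8(7/4)^n)$ conditionals. Lemma 5 gives the translation into $\mathsf{CP}$.

*Size.* Put $k=\lceil n^{1/3}\rceil$. Divide the coordinates into $k^2$ pieces, possibly empty, of at most $k$ coordinates each. The *profile* of a string lists its distances from the current string on these pieces. There are at most $(k+1)^{k^2}$ profiles.

Fix profiles $\tau,\tau'$, each with sum $t$. The differences $\tau_i-\tau'_i$ lie in $[-k,k]$ and sum to zero. Order the pieces so that all partial sums lie in $[-k,k]$. To do so, whenever the partial sum is non-zero, take next a term of the opposite sign.

Group the pieces, in this order, into $k$ blocks of $k$ pieces. Each block has at most $k^2$ coordinates, and the sums $t_j,t'_j$ of the two profiles on it differ by at most $2k$. Lemma 4 supplies families with
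$$\prod_j|\mathcal K_j|\le\big(10(3k^2+1)^{2k+8}\big)^k(7/4)^n=(7/4)^n2^{O(k^2\log k)}.$$

Let $\chi_{\tau,\tau'}$ be the formula of Lemma 6. Its two products lie within the sphere $S$ of radius $t$. They contain all strings of profile $\tau$ and $\tau'$, respectively. We claim that
$$\bigwedge_{\tau'}\bigvee_\tau\chi_{\tau,\tau'}$$
is a $t$-test, where both profiles range over those with sum $t$. If it holds, then $S\rhd S$ by (a). If $S\rhd S$, choose $x\in S$ with $\{x\}\rhd S$ by (b). The profile of $x$ then witnesses every disjunction.

Lemma 5 now gives a $\mathsf{CP}$ equivalent of size $(7/4)^n2^{O(n^{2/3}\log n)}$. Fact 3 transfers both upper bounds to $\mathsf{MS}$, at the cost of a factor polynomial in $n$. $\square$

**Proof of Theorem 2.** *Upper bounds.* Let $\mathcal K$ be a family of $(t,t)$-keys covering all triples $(y,a,y)$ with $d(a,y)=t$. At a $t$-clear world of an indifferent model, $[q,\Gamma_\kappa]_{\mathsf{CP}}r$ says that no entertainable $q\wedge\neg r$-world has a string $y$ with $h(y)=g(a)$. Any such world has distance exactly $t$. Hence $\bigwedge_{\kappa\in\mathcal K}[q,\Gamma_\kappa]_{\mathsf{CP}}r$ is a $t$-test. Lemmas 4 and 5 give an equivalent with $(5/4)^nn^{O(1)}$ conditionals.

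For size, use $k=\lceil\sqrt n\rceil$ blocks of at most $k$ coordinates. For every division of $t$ among the blocks, take all concatenations of the keys from the last part of Lemma 4. This gives a suitable family of at most $(5/4)^n2^{O(k\log k)}$ keys. Each has a conditional of size $n2^{O(k)}$, as required.

*Lower bound.* Let the $\mathsf{CP}$-formula $\chi$ have $m$ conditionals and be equivalent to $\theta_n^{\mathsf{NC}}$ over indifferent models. Let $n\ge4$, $\ell=\lfloor3n/5\rfloor$ and $t=n-\ell$.

Let $\mathfrak M_a$ be the indifferent star with root string $a$ and all leaves at distance greater than $t$. Then $\theta_n^{\mathsf{NC}}$ fails at the root. It becomes true on adding any one leaf $x^+$ with $d(a,x)=t$.

Take a first difference $[\varphi,\Gamma]_{\mathsf{CP}}\psi$ for this addition. The root falsifies $\varphi$, since otherwise it would be the only minimal world in both stars. By indifference, the conditional therefore says that no leaf agreeing with the root on $\Gamma$ satisfies $\varphi\wedge\neg\psi$. So $x^+$ is such a leaf, and $\mathfrak M_a$ contains none.

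For each conditional $[\varphi,\Gamma]_{\mathsf{CP}}\psi$ of $\chi$ and each assignment $\sigma$ of truth values to $\Gamma$, define two sets:

- $B_\sigma$ consists of the $x$ such that $x^+$ realises $\sigma$ and satisfies $\varphi\wedge\neg\psi$;
- $A_\sigma$ consists of the $a$ such that the root of $\mathfrak M_a$ realises $\sigma$ and all of $B_\sigma$ is within distance $t$ of $a$.

We have shown that each of the $2^n\binom n\ell$ pairs at distance $t$ lies in some $A_\sigma\times B_\sigma$, for some conditional. For one conditional, the sets $A_\sigma$ are disjoint, and so are the sets $B_\sigma$. Thus $\sum_\sigma\sqrt{|A_\sigma||B_\sigma|}\le2^n$.

Flip all bits of the strings in $B_\sigma$. Distances at most $t$ become distances at least $\ell$, so Lemma 7 applies. It yields
$$m\ge\frac{n-\ell+1}n\prod_{j=0}^{\ell-2}2\sqrt{\frac{n-j}{n+j}}.$$
The logarithm of the product is
$$n\int_0^{3/5}\log\Big(2\sqrt{\tfrac{1-\xi}{1+\xi}}\Big)\,d\xi+O(1)=n\Big(\tfrac35\log2-\tfrac15\log\tfrac25-\tfrac45\log\tfrac85\Big)+O(1).$$
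The coefficient of $n$ is $\log(5/4)$. Hence $m=\Omega((5/4)^n)$. $\square$

**Proof of Corollary 1.** Translate from the inside out, sharing subformulas already translated. From $\mathsf{CP}$ into a relaxed reading, use Fact 3.

In the other non-trivial cases, substitute into the translation of the generic conditional with the appropriate number of clause members. This is sound because the equivalence holds under every valuation. Substitution may identify two members of a target clause. That does no harm, since these clauses are empty or are read by $\mathsf{CP}$ or $\mathsf{MS}$, which ignore repetition.

Each source conditional contributes at most $\rho^n2^{o(n)}$ to the size. The formulas $\theta_n^{\mathbf X}$, which have size $O(n)$, show that the base is optimal. $\square$
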